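# Causal Forecasting without Mixing: A Short Proof of the Generalization Bound for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara et al. (2022) bound the error that a vector autoregressive (VAR) forecaster makes under interventions in terms of its training error. Their proof combines an eigenvalue analysis, a mixing theorem for ARMA processes, and a Rademacher bound for dependent data. We give a short proof whose only concentration tool is Hoeffding's inequality. A reflection identity yields the sharp constant relating the causal and statistical risks. This saves a factor of two, after which it suffices to show that no model has a training error below half its risk. The resulting bound has a smaller constant and no Rademacher term. It covers every case in which the original argument is valid, and it also covers Gaussian processes with the loss truncated at any level. Two examples show that the bound is false if no conditions are placed on the noise and the truncation.

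## 1 Introduction

A forecaster is trained on observed data, but it is often asked what will happen when one of its inputs is changed. An intervention breaks the correlations between inputs, so coefficient errors that cancelled during training may no longer cancel.

Vankadara et al. (2022, Theorem 1) quantify this effect for the class $\mathcal F$ of all VAR($p$) models. Take a sample of size $n=2\mu m$ and a confidence parameter $\delta>2(\mu-1)\rho^m$, where $\rho\in(0,1)$ is a constant determined by the process. Their theorem asserts that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
\mathcal G^M(f)\le 2\kappa\Big(\widehat{\mathcal S}^M(f)+\widehat{\mathfrak R}_\mu(\mathcal F)+\varepsilon\Big),
\qquad
\varepsilon=3M\sqrt{\frac{\log(4/\delta')}{2\mu}},
\tag{1}
$$

where $\delta'=\delta-2(\mu-1)\rho^m$. Here $\mathcal G^M$ is the causal risk and $\widehat{\mathcal S}^M$ is the training error, both under the square loss truncated at $M$. The number $\kappa\ge1$ is the condition number of the autocovariance matrix, and $\widehat{\mathfrak R}_\mu\ge0$ is an empirical Rademacher complexity.

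Their proof is the only one we know of. It first shows $\mathcal G\le2\kappa\mathcal S$ for the untruncated causal and statistical risks, using a case analysis and eigenvalue interlacing. It then invokes the geometric $\beta$-mixing of ARMA processes (Mokkadem, 1988). Finally, it applies the bound of Mohri and Rostamizadeh (2008), which rests on independent blocks, symmetrization and McDiarmid's inequality. We ask:

> *How accurately must the statistical risk be estimated in order to certify the causal risk?*

A one-sided estimate within a factor of two is enough. The sharp comparison is $\mathcal G\le\frac{1+\kappa}{2}\mathcal S$, and its constant is at most half of $2\kappa$. An estimate this coarse follows from compactness.

**Scope of the Theorem.** The original argument uses two conditions that its statement omits. Mokkadem's theorem needs i.i.d. innovations with a density. Also, the first step concerns the untruncated risk while the last concerns the truncated risk, so the steps fit together only when truncation leaves the risk unchanged. We keep the i.i.d. assumption, drop the density, and weaken the second condition to one that always holds for Gaussian noise. Neither of our two conditions can simply be removed: Section 4 shows that (1) is then false.

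**Our Contributions.**

a. We derive the sharp comparison between the causal and statistical risks from one matrix identity (Proposition 1).

b. We prove (1) with $1+\kappa$ in place of $2\kappa$ and without the Rademacher term (Theorem 1). The proof uses no mixing theory and no result of the original paper.

c. We give a corrected bound for arbitrary i.i.d. noise and arbitrary truncation, and show that a correction is necessary (Theorem 1(b) and Section 4).

## 2 Causal Learning Theory for Forecasting

We work in the framework of Vankadara et al. (2022).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The dimension $d$, the model order $p$, the true order $q$ and the horizon $\omega$ are fixed. We put $\nu=\max\{p,q\}$.

**Statistical and Causal Models.** The data follow a stationary, stable VAR($q$) process

$$
x_t=A_1x_{t-1}+\dots+A_qx_{t-q}+\epsilon_t\in\mathbb R^d. \tag{2}
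$$

The innovations $\epsilon_t$ are i.i.d. and centered, with a finite, positive definite covariance matrix. We read (2) as a system of structural equations. Define the *state* and the *window* at time $t$ by

$$
y_t=(x_t,\dots,x_{t-\nu+1}),\qquad z_t=(x_t,\;x_{t-\omega},\dots,x_{t-\omega-p+1}).
$$

Let $\Sigma=\mathbb E[y_ty_t^T]$ and $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. The $\omega$-step forecast of a model $f\in\mathcal F$ is linear in its $p$ inputs. Its residual is therefore $B_fz_t$ for a matrix $B_f=(I_d,\ *)\neq0$.

**Definition 2.1 (Statistical errors).** Given $x_1,\dots,x_n$, let $\widehat{\mathbb E}$ denote the average over the observed windows, $t=p+\omega,\dots,n$. An empty average is $0$. For $M\in(0,\infty]$, set

$$
\mathcal S^M(f)=\mathbb E\min\{M,|B_fz_t|^2\},\qquad
\widehat{\mathcal S}^M(f)=\widehat{\mathbb E}\min\{M,|B_fz_t|^2\}.
$$

**Definition 2.2 (Average causal error).** Fix a component $i\in\{1,\dots,d\}$. Replace $x_{t-\omega,i}$ by an independent draw $x^*$ from its marginal law, and run (2) forward to time $t$. If $\tilde z_t$ is the resulting window, set

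$$
\mathcal G^M(f)=\mathbb E\min\{M,|B_f\tilde z_t|^2\}.
$$

We omit the superscript when $M=\infty$.

**Definition 2.3 (Mild truncation).** The risk removed by truncation is $\tau^M(f)=\mathcal S(f)-\mathcal S^M(f)$. We call the level $M$ *mild* for $f$ if

$$
\mathcal S^{M'}(f)\ge0.51\,\mathcal S(f),\qquad\text{where } M'=\max\{M,\mathcal S(f)\}.
$$

Thus $M$ is mild whenever it removes at most 49% of the risk. The original argument requires it to remove none.

## 3 Causal Generalization for VAR

We state the results here and prove them in Appendix B. The first compares the two population risks.

**Proposition 1 (Sharp comparison of causal and statistical errors).** *Every $f\in\mathcal F$ satisfies*

$$
\mathcal G(f)\le\frac{1+\kappa}{2}\,\mathcal S(f).
$$

The second says that the sample cannot make any model look much better than it is.

**Proposition 2 (Uniform lower bound on the training error).** *There is a constant $c>0$, determined by the law of the process $(z_t)$, with the following property. For every $n$, with probability at least $1-2e^{-c\sqrt n}$,*

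$$
\widehat{\mathcal S}^M(f)\ge\mathcal S^M(f)-0.01\,\mathcal S(f)
\qquad\text{for all } f\in\mathcal F,\ M\in(0,\infty]. \tag{3}
$$

Together they give the main theorem.

**Theorem 1 (Finite sample causal bounds).** *There is a constant $\rho\in(0,1)$, determined by the law of $(z_t)$, with the following property. Let $0<M<\infty$, let $n=2\mu m$ for positive integers $\mu,m$, and let $2(\mu-1)\rho^m<\delta<1$. Define $\varepsilon$ as in (1). With probability at least $1-\delta$, both statements below hold simultaneously for all $f\in\mathcal F$.*

*(a) If the noise is Gaussian, or more generally if $M$ is mild for $f$, then*

$$
\mathcal G^M(f)\le(1+\kappa)\big(\widehat{\mathcal S}^M(f)+\varepsilon\big).
$$

*In particular, (1) holds.*

*(b) With no further condition,*

$$
\mathcal G^M(f)\le\mathcal G(f)\le(1+\kappa)\big(\widehat{\mathcal S}^M(f)+\varepsilon+\tau^M(f)\big).
$$

**The loss need not be truncated.** Take $M=\infty$ in (3) and apply Proposition 1. With probability at least $1-2e^{-c\sqrt n}$, every VAR($p$) model then satisfies $\mathcal G(f)\le(1+\kappa)\widehat{\mathcal S}(f)$. This needs only two moments of the noise and no bound on the coefficients of $f$.

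**The constant $\rho$.** As in the original theorem, $\rho$ is not explicit. It does not depend on $n,\mu,m,\delta,M,i$ or $f$. It depends on $p$ and $\omega$ through the windows. So does the original constant, because the mixing bound must be applied to these overlapping windows. Our $\rho$ also absorbs the size of a finite cover, so it may be closer to $1$ than the mixing rate.

**Bounds in terms of the mixing rate.** Proposition 1 gives $\mathcal G\le\frac{1+\kappa}2(\mathcal S^M+\tau^M)$. For mild $M$, the computation (5) in Appendix B, with $\mathbb E$ in place of $\widehat{\mathbb E}$, gives $\mathcal G^M\le(1+\kappa)\mathcal S^M$. Both inequalities are deterministic. If the mixing coefficients are known, one can therefore insert the Mohri–Rostamizadeh bound on $\mathcal S^M$ and obtain that form of the guarantee too, with the improved constant.

## 4 Examples

The two examples below explain the hypotheses of Theorem 1. In both, $d=q=\omega=1$, $\delta=1/4$ and $\mu=m\to\infty$. For any fixed $\rho<1$, the condition on $\delta$ eventually holds and $\varepsilon\to0$. The variables $g_t,g_t'$ are independent standard Gaussians.

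As in Mohri and Rostamizadeh (2008), $\widehat{\mathfrak R}_\mu$ is the complexity of the truncated losses on $\mu$ windows. The complexity of the predictors themselves would make (1) vacuous: they form a linear space here, so it is infinite unless all inputs vanish.

**Uncorrelated noise is not enough.** Let $p=1$ and $x_t=\epsilon_t=Vg_t$, where $V$ is uniform on $\{0,\sqrt2\}$ and independent of $(g_t)$. These innovations are uncorrelated and have unit variance. With probability $1/2$ the whole sample vanishes, and the right side of (1) is $2\varepsilon\to0$. The causal risk of the zero predictor is a positive constant, so (1) fails.

**Independent noise with a density is not enough.** Let $p=2$ and

$$
x_t=\tfrac12x_{t-1}+\epsilon_t,\qquad \epsilon_t=b_tg_t+\alpha g_t',
$$

where the $b_t$ are i.i.d. Bernoulli($\eta$) variables independent of the Gaussians. The lag-one correlation is $1/2$, so $\kappa=3$. Consider the stable model $f$ that predicts $x_{t-2}/4$. Its observational and interventional residuals are, respectively,

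$$
\epsilon_t+\tfrac12\epsilon_{t-1}
\qquad\text{and}\qquad
\epsilon_t+\tfrac12x^*-\tfrac14x_{t-2}.
$$

First take $\alpha=0$. The first residual is nonzero with probability at most $2\eta$, so $\mathcal S^M(f)\le2\eta M$. Given $(b_s)$, the variable $x_t$ is almost surely a nondegenerate Gaussian, so $x^*$ has no atoms. The second residual is therefore almost surely nonzero, and $\mathcal G^M(f)/M\to1$ as $M\downarrow0$. Fix $M$ with $\mathcal G^M(f)>M/2$. By dominated convergence, for some small $\alpha>0$ we still have

$$
\mathcal G^M(f)>M/2,\qquad \mathcal S^M(f)<3\eta M.
$$

The noise now has a smooth positive density.

By the ergodic theorem, $\widehat{\mathcal S}^M(f)\to\mathcal S^M(f)$. Moreover,

$$
\min\{M,|Bz|^2\}=\int_0^M\mathbf 1\{|Bz|^2>u\}\,du,
$$

and each set in the integrand is a union of two half-spaces in $\mathbb R^3$. Such sets cut out only polynomially many subsets of $\mu$ points. Hoeffding's inequality and a union bound then give $\widehat{\mathfrak R}_\mu=O(M\sqrt{\log\mu/\mu})$.

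The right side of (1) thus tends to $6\mathcal S^M(f)<18\eta M$, and (1) fails for $\eta=1/100$. Since $\eta$ can be arbitrarily small, replacing $2\kappa$ by another function of $\kappa$ does not help.

## 5 Related Work

**Causal Generalization.** The framework, the bound (1) and the role of the condition number are due to Vankadara et al. (2022). The example that shows Proposition 1 to be sharp is also theirs. Writing a block-diagonal part of a matrix as an average of conjugates is the classical pinching identity (see Bhatia, 2000).

**Risk Bounds for Time Series.** Yu (1994) and Mohri and Rostamizadeh (2008) prove uniform bounds under $\beta$-mixing. McDonald et al. (2011) apply the latter to stationary autoregressions with truncated square loss. Autoregressions with discrete noise need not be mixing (Andrews, 1984), but Theorem 1 covers them.

**Lower Tails.** The idea of replacing two-sided concentration by a coarse lower bound comes from the small-ball method (Mendelson, 2014). Simchowitz et al. (2018), Ziemann (2022) and Ziemann et al. (2023) prove quantitative lower bounds on empirical covariances of dependent data. These are the closest relatives of Proposition 2, which is less quantitative but handles all truncation levels at once. Its ingredients are standard. The compactness argument goes back to Wald (1949), and the splitting of a finitely dependent sequence into independent subsequences appears in Hoeffding (1963). What we add is the observation that, once the constant is sharp, these tools suffice for (1).

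## 6 Discussion and Conclusion

The causal generalization bound for VAR models follows from two facts. An intervention averages the covariance matrix with a reflection of itself, and normalized linear residuals form a compact family. The first fact concerns second moments, which do not determine a truncated risk. This is why severe truncation calls for a condition on the noise. Our argument does not give a useful numerical value of $\rho$, and the quantitative methods of Section 5 are better suited to that task.

# Supplementary Material

## A Background

**Moving averages.** Stability means that the companion matrix of (2) has spectral radius less than $1$. Iterating (2) therefore gives

$$
z_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j},\qquad\|\Psi_j\|\le C\theta^j, \tag{4}
$$

for some $C<\infty$ and $\theta\in(0,1)$. The covariance matrices of $y_t$ and $z_t$ are positive definite. Indeed, in any nonzero linear combination of their coordinates, the latest time that occurs contributes an innovation independent of all the other terms.

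**Hoeffding's inequality** (Hoeffding, 1963). The average of $r$ i.i.d. variables with values in $[0,b]$ falls more than $\gamma$ below its mean with probability at most $e^{-2r\gamma^2/b^2}$.

## B Proofs of Main Results

**Proof of Proposition 1.** Iterating (2) $\omega$ times writes the residual of $f$ as $\Delta y_{t-\omega}+\xi$. Here $\Delta$ is a deterministic matrix and $\xi$ is a linear function of $\epsilon_{t-\omega+1},\dots,\epsilon_t$.

The intervention replaces the $i$th coordinate of $y_{t-\omega}$ by an independent copy and changes nothing else in this expression. All variables are centered. The new state thus has the covariance $\Gamma$ obtained from $\Sigma$ by setting the off-diagonal entries of row and column $i$ to zero. Let $D$ be the reflection that changes the sign of coordinate $i$. Since $D\Sigma D\preceq\lambda_{\max}(\Sigma)I\preceq\kappa\Sigma$,

$$
\Gamma=\tfrac12(\Sigma+D\Sigma D)\preceq\tfrac{1+\kappa}2\,\Sigma .
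$$

The variable $\xi$ is independent of both the old and the new state, so

$$
\mathcal G(f)=\operatorname{tr}(\Delta\Gamma\Delta^T)+\mathbb E|\xi|^2
\le\tfrac{1+\kappa}2\Big(\operatorname{tr}(\Delta\Sigma\Delta^T)+\mathbb E|\xi|^2\Big)
=\tfrac{1+\kappa}2\,\mathcal S(f).\qquad\blacksquare
$$

To see that the constant is sharp, take $d=\omega=1$ and $p=\nu=2$. Then $\Gamma=\frac12(\lambda_{\max}(\Sigma)+\lambda_{\min}(\Sigma))I$. As $\Delta^T$ tends to infinity along an eigenvector for $\lambda_{\min}(\Sigma)$, the ratio $\mathcal G/\mathcal S$ tends to $(1+\kappa)/2$.

**Lemma 1 (Lower tail for one function).** *Let $g$ be a Lipschitz function with values in $[0,b]$, and let $\gamma>0$. There is $c>0$ such that, for all large $n$,*

$$
\mathbb P\big(\widehat{\mathbb E}g(z_t)<\mathbb Eg(z_t)-3\gamma\big)\le e^{-c\sqrt n}.
$$

**Proof.** Put $k=\lceil\sqrt n\rceil$ and $z_t'=\sum_{j<k}\Psi_j\epsilon_{t-j}$. By (4), $\mathbb E|g(z_t)-g(z'_t)|\le C'\theta^k$ for a constant $C'$. Replacing $z_t$ by $z'_t$ therefore changes the expectation by at most $\gamma$ when $n$ is large. By Markov's inequality, it changes the sample average by more than $\gamma$ with probability at most $C'\theta^k/\gamma$.

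Split the times $t$ into residue classes modulo $k$. Within a class, the variables $g(z'_t)$ are i.i.d., because they use disjoint sets of innovations. For large $n$, each class has at least $\sqrt n/2$ elements. By Hoeffding's inequality, except with probability $ke^{-\gamma^2\sqrt n/b^2}$, every class average is at least $\mathbb Eg(z'_t)-\gamma$. The same then holds for the overall average. Adding the three errors and the two failure probabilities proves the lemma. $\blacksquare$

**Proof of Proposition 2.** Write $h_{B,M}(z)=\min\{M,|Bz|^2\}$. After dividing (3) by $\mathcal S(f)>0$, it suffices to prove $\widehat{\mathbb E}h_{B,M}\ge\mathbb Eh_{B,M}-0.01$ for all $(B,M)$ in

$$
K=\{B\in\mathbb R^{d\times d(p+1)}:\mathbb E|Bz_t|^2=1\}\times[0,\infty].
$$

This set is compact, since $z_t$ has a positive definite covariance matrix.

For an open neighborhood $U$ of a point of $K$, let $g_U=\inf_Uh_{B,M}$ and $\bar g_U=\sup_Uh_{B,M}$. The value $h_{B,M}(z)$ is continuous in $(B,M)$ and is bounded on $K$ by a constant times $|z|^2$. By dominated convergence, every point has a neighborhood with $\mathbb E(\bar g_U-g_U)\le0.005$. Cover $K$ by finitely many such neighborhoods.

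Each $g_U$ is bounded, because $U$ contains a point with $M<\infty$. Its square root, $\inf_U\min\{\sqrt M,|Bz|\}$, is an infimum of uniformly Lipschitz functions of $z$. Hence $g_U$ is Lipschitz too.

By Lemma 1 and a union bound, there are $c>0$ and $n_0$ such that, for $n\ge n_0$, all members of the cover satisfy $\widehat{\mathbb E}g_U\ge\mathbb Eg_U-0.005$ with probability at least $1-e^{-c\sqrt n}$. On this event, for $(B,M)\in U$,

$$
\widehat{\mathbb E}h_{B,M}\ge\widehat{\mathbb E}g_U\ge\mathbb E\bar g_U-0.01\ge\mathbb Eh_{B,M}-0.01 .
$$

Finally, decrease $c$ until $2e^{-c\sqrt{n_0}}\ge1$. The claim is then trivial for $n<n_0$. $\blacksquare$

**Proof of Theorem 1.** Take $c$ from Proposition 2 and set $\rho=e^{-c^2}$.

If $\log(4/\delta')\ge\mu$, then $\varepsilon\ge M$ and both claims hold for every sample. For (a), use $\mathcal G^M\le M$. For (b), use Proposition 1 and $\mathcal S\le M+\tau^M$.

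Otherwise $\mu>\log4$, so $\mu\ge2$ and $\delta>2\rho^m$. The positive number $\log(2/\delta)$ is then smaller than both $\mu$ and $c^2m$. It is therefore smaller than $c\sqrt{\mu m}\le c\sqrt n$, so (3) holds with probability at least $1-\delta$. Work on this event, fix $f$, and write $s=\mathcal S(f)$.

*Part (b).* By (3), $\widehat{\mathcal S}^M(f)+\tau^M(f)\ge0.99s\ge s/2$. Now apply Proposition 1.

*Part (a).* Let $M$ be mild for $f$, and put $M'=\max\{M,s\}$. By (3), $\widehat{\mathcal S}^{M'}(f)\ge0.51s-0.01s=s/2$. For all $a\ge0$ we have $\min\{M,a\}\ge\frac M{M'}\min\{M',a\}$. Together with Proposition 1, this gives

$$
(1+\kappa)\,\widehat{\mathcal S}^M(f)\ \ge\ \frac{1+\kappa}2\cdot\frac{Ms}{M'}
\ =\ \frac{1+\kappa}2\min\{M,s\}\ \ge\ \min\{M,\mathcal G(f)\}\ \ge\ \mathcal G^M(f). \tag{5}
$$

It remains to check that Gaussian noise makes every level mild. In that case $|B_fz_t|^2/s$ has the law of $\sum_j\lambda_jg_j^2$, where the $g_j$ are standard Gaussians, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Since $M'\ge s$ and $\min\{1,\cdot\}$ is concave,

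$$
\frac{\mathcal S^{M'}(f)}{s}\ge\mathbb E\min\Big\{1,\sum_j\lambda_jg_j^2\Big\}\ge\mathbb E\min\{1,g_1^2\}=1-\sqrt{\frac{2}{\pi e}}>0.51,
$$

where the equality follows by integration by parts. $\blacksquare$
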